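# Nearly Tight Asymptotic Bounds for Oblivious Power-Cost Routing on Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum power-cost routing problem asks for paths minimizing $\sum_e (l_e)^\alpha$, where $l_e$ is the load of edge $e$ and $\alpha>1$ is a fixed, known constant. For oblivious single-path routing, the strict competitive ratio is polynomial even on planar networks. If traffic is splittable, or if an additive term independent of the number of requests is allowed, a theorem of Englert and Räcke gives the ratio $O(\log^\alpha n)$ on $n$-node networks.

We prove that on every undirected network excluding a fixed minor, the ratio
$$O\big((\log n)^{(\alpha-1)/2}(\log\log n)^{4\alpha}\big)$$
is achievable with randomized polynomial-time precomputation. The guarantee is strict for splittable traffic. For single-path routing it holds in expectation with an additive term $O(|E|D^\alpha)$, where $D$ is the largest demand. The exponent $(\alpha-1)/2$ is optimal already on planar networks of treewidth 3. For quadratic cost, the worst-case planar ratio in these two senses is therefore $(\log n)^{1/2+o(1)}$, against the previous bound $O(\log^2 n)$. Tree-based and electrical routings cannot give this improvement: every path-additive routing has ratio $\Omega(\log^\alpha n)$ on some series-parallel networks.

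*Keywords:* Oblivious Routing, Competitive Ratio, Planar Networks, Energy Efficiency, Maximal Inequality

## 1. Introduction

The minimum power-cost routing (MPR) problem is posed on a connected simple undirected network $G=(V,E)$ with $n$ nodes and $m$ edges. Each traffic request names two nodes and a demand, and must be served by one path. If edge $e$ receives load $l_e$, the cost is $\sum_e(l_e)^\alpha$ for a constant $\alpha>1$. This models the energy drawn by speed-scaled links [1]. We write $D$ for the largest demand, and $\mathrm{OPT}_I$ and $\mathrm{OPT}_F$ for the optimal integral and fractional costs.

An *oblivious* algorithm fixes in advance a distribution over $s$–$t$ paths for each pair of nodes. Its *routing matrix* $M$ has a column $M_{st}$, the expected load of one unit sent from $s$ to $t$. The matrix is *$\rho$-competitive for splittable traffic* if splitting each request according to $M$ always costs at most $\rho\cdot\mathrm{OPT}_F$. An integral algorithm draws one path per request. It is *asymptotically $\rho$-competitive* if its expected cost is at most $\rho\cdot\mathrm{OPT}_I+Y$, where $Y$ depends on the requests only through $D$. The ratio is *strict* if $Y=0$.

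Shi, Zhang, Wu and Liu [20] showed that the optimal strict ratio for integral routing is $m^{(\alpha-1)/(\alpha+1)}$, up to factors polylogarithmic in $n$ and $D$. They then asked what special topologies permit, and obtained polylogarithmic ratios on expanders and hypercubes.

Their hard network is planar, but their lower bound relies on an input consisting of a single request. It leaves open how much energy obliviousness wastes under sustained traffic. We answer this question, up to $\log\log n$ factors, for planar networks, a natural model of wide-area backbones.

### 1.1. Our Results

Constants in asymptotic notation may depend on $\alpha$ and on the excluded minor. Our main result is the following.

**Theorem 1.** *Fix $\alpha>1$ and a graph $K$. For every $K$-minor-free network, one can compute in expected polynomial time a routing matrix that is $\rho$-competitive for splittable traffic, where*
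$$\rho=O\big((\log n)^{(\alpha-1)/2}(\log\log n)^{4\alpha}\big).$$
*For an arbitrary network of treewidth $\mathrm{tw}$, the same holds with*
$$\rho=O\big((\log n)^{(\alpha-1)/2}(\log \mathrm{tw}+\log\log n)^{2\alpha}(\log\log n)^{2\alpha}\big).$$

**Theorem 2.** *On the same networks, drawing one path per request independently from this matrix has expected cost $O(\rho\cdot\mathrm{OPT}_F+mD^\alpha)$.*

The integral guarantee is thus purely multiplicative once $\mathrm{OPT}_F\ge mD^\alpha$. For any polylogarithmic ratio, an additive term nearly linear in $m$ is unavoidable (Proposition 8). A short argument shows that the exponent in these theorems is the right one.

**Theorem 3.** *There are arbitrarily large planar networks of treewidth at most 3 on which every oblivious algorithm has splittable and asymptotic ratio $\Omega((\log n)^{(\alpha-1)/2})$.*

The framework of [20] uses *path-additive* matrices. These satisfy $M_{st}\le\sum_{e\in P}M_e$ coordinatewise for every $s$–$t$ path $P$, where $M_e$ is the column for the endpoints of $e$. Tree-based and electrical routings have this property. Theorem 1 requires giving it up.

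**Theorem 4.** *There are arbitrarily large series-parallel networks on which every path-additive matrix has splittable and asymptotic ratio $\Omega(\log^\alpha n)$.*

Here is where the exponent comes from. Let $q=\alpha/(\alpha-1)$. By duality, we must charge the price of our routes, under unknown edge prices, to the edges of an arbitrary competing path. A route has one leg at each of up to $L=O(\log n)$ scales.

We arrange that the price of a leg has two parts. The first is at most $A$ times a maximal function of the prices, and one charge covers it at all scales. The second has relative size $1/A$ and accumulates over the scales in $\ell_q$. The loss in norm is about $A+L^{1/q}/A$. Choosing $A=L^{1/(2q)}$ and taking the $\alpha$-th power gives $L^{(\alpha-1)/2}$.

The main difficulty is to obtain this split for all node pairs from one length function per scale. Lemma 11 provides that function.

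### 1.2. Related Works

For congestion, the optimal oblivious ratio is $O(\log n)$ [16], and planarity does not help, since grids give a matching lower bound [5, 15]. Theorem 1 shows that every fixed finite norm behaves differently.

Harsha et al. [13] studied $\alpha=2$. They proved an $O(\log n)$ ratio when all requests share one target, and a lower bound of $\Omega(\sqrt{\log n})$. Theorem 3 is a version of that lower bound for all $\alpha$ on planar networks, included to establish tightness.

Englert and Räcke [9] obtained the ratio $O(\log n)$ for the $\alpha$-norm in all undirected networks, which is $O(\log^\alpha n)$ for the power cost. Bhaskara and Vijayaraghavan [6] made this constructive. Goranci et al. [11] recently matched it with a single electrical routing. All three constructions are path-additive, and we know of no better published bound for planar networks.

We use the embedding theorem of Cohen-Addad et al. [8] as a black box. Several other ingredients adapt known ideas:

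- Mixing routings built from adaptively chosen lengths follows [9, 16].
- Turning a route around at the scale of its endpoints' distance is familiar from sparse partitions [3].
- Exponential radii come from [4], and logarithmic padding for shortest-path metrics of small treewidth is proved in [10].
- Turning padded partitions into Lipschitz functions is due to Rao [18].
- Charging against maximal functions is standard in analysis on metric spaces [12].

### 1.3. Organization

Section 2 collects tools, and Section 3 proves the lower bounds. Section 4 describes the algorithm. Section 5 analyzes its random choices for given length functions, and Section 6 constructs those functions. Section 7 completes the proof of Theorem 1, and Section 8 concludes.

## 2. Probabilistic Tools

Throughout, $q=\alpha/(\alpha-1)$, and powers of vectors are taken coordinatewise. For positive edge lengths $\ell$, let $d_\ell$ be the shortest-path metric. Unit lengths give the *hop distance*.

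A *unit $a$–$b$ flow* is the vector of expected edge traversal counts of a random $a$–$b$ walk. Flow decomposition [17] replaces it by a distribution on at most $|E|$ simple paths without increasing any coordinate. We may therefore build routing matrices from walks.

A *multiflow* $F$ is a finite set of walks with nonnegative weights. Its load vector is denoted by $f$. We write $M[F]$ for the load obtained by rerouting the weight of each walk according to the column of $M$ for its endpoints. Then $M$ is $\rho$-competitive for splittable traffic exactly when $\|M[F]\|_\alpha^\alpha\le\rho\|f\|_\alpha^\alpha$ for all $F$.

An *elimination forest* of a graph is a rooted forest on its nodes in which every graph edge joins an ancestor to a descendant. Every connected node set contains a node that is an ancestor of the whole set. A forest of depth $O(\mathrm{tw}\cdot\log^2n)$ can be computed in polynomial time [7].

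**Lemma 5.**

*(a) (Rosenthal [19].) Independent nonnegative random variables satisfy*
$$\mathbb E\Big(\sum_k X_k\Big)^\alpha=O\Big(\Big(\sum_k\mathbb EX_k\Big)^\alpha+\sum_k\mathbb EX_k^\alpha\Big).$$

*(b) (Doob's inequality.) Let $X\ge0$, and let $X^*$ be the maximum of its conditional expectations over a nested sequence of partitions. For $s>1$, $\mathbb E(X^*)^s\le(\frac{s}{s-1})^s\,\mathbb EX^s$.*

In the next lemma, the metric need not be a shortest-path metric.

**Lemma 6.** *Let $H$ have an elimination forest of depth $W$, and let $d$ be any metric on its nodes. Let $\mathcal S$ be a family of connected node sets of $d$-diameter at most $\tau$, and let $0<\varepsilon\le1/2$. There is a random partition into parts of $d$-diameter $O(\varepsilon^{-1}\log(W/\varepsilon))\,\tau$ that splits each $S\in\mathcal S$ with probability at most $\varepsilon$. An explicit such distribution can be found in expected time polynomial in $|H|$, $|\mathcal S|$ and $1/\varepsilon$.*

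*Proof.* Each node $h$ draws an independent exponential variable $X_h$ of rate $\varepsilon/4$. Its ball has radius $\tau(1+\min\{X_h,\bar X\})$, where $\bar X=(4/\varepsilon)\ln(4W/\varepsilon)$. Each node joins the part of its highest ancestor, possibly itself, whose ball contains it. This gives the diameter bound.

Fix $S$, and let $h_1,\dots,h_k$ be the forest path from the root to the top node $h_k$ of $S$. First ignore the truncation at $\bar X$, and consider the first $h_j$ whose ball meets $S$. By memorylessness, its radius is at least $d(h_j,S)+\tau$ with probability at least $e^{-\varepsilon/4}$. In that case all of $S$ joins $h_j$.

Truncation affects one of $h_1,\dots,h_k$ with probability at most $\varepsilon/4$. So $S$ is split with probability at most $\varepsilon/2$. By a Chernoff bound, the uniform distribution on polynomially many samples has the stated property with high probability, and the property can be checked. ∎

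Given $W$, we fix $\gamma=O(\log(2W))$, with $\gamma\ge4$, such that for $\varepsilon=1/2$ the diameter bound is at most $\gamma\tau/4$.

The last tool is a form of the multiplicative weights method [2].

**Lemma 7.** *Let $I$ be a finite set. Suppose an oracle answers each probability vector $\pi\ge1/(2|I|)$ on $I$ with a probability vector $\nu$. There are $T=\lceil|I|\log_2(2|I|)\rceil$ adaptive queries $\pi^t$ whose answers satisfy $\frac1T\sum_t\nu^t_j/\pi^t_j\le5$ for all $j\in I$.*

*Proof.* Start with weights $w_j=1$. Query $\pi_j=w_j/(2\|w\|_1)+1/(2|I|)$, and multiply $w_j$ by $1+g_j$, where $g_j=\nu_j/(2|I|\pi_j)\in[0,1]$. The total weight grows by a factor of at most $1+\sum_j2\pi_jg_j=1+1/|I|$. Since $1+g\ge2^g$ on $[0,1]$, we get $\sum_tg_j^t\le\log_2|I|+T\log_2(e)/|I|$. Multiply by $2|I|/T$. ∎

## 3. Lower Bounds on Competitive Ratio

All inputs in this section consist of unit requests, and we compare the cost of the expected load with that of an integral solution. By Jensen's inequality, the expected cost is at least the cost of the expected load. Repeating every request $j$ times multiplies both compared costs by $j^\alpha$. Hence the bounds apply to both the splittable and the asymptotic ratio.

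We place the choice between a short and a long route, used in [20], at every level of the diamond graph [14]. Let $G_0$ be one edge, whose ends are its *poles*. The network $G_k$ has poles $a,b$ and two *middle nodes* $s,t$. Four copies of $G_{k-1}$ join the pairs $as$, $sb$, $at$ and $tb$. In addition, a *bridge* of $2^{k-1}$ disjoint paths, each with $\tau2^{k-1}$ edges, joins $s$ to $t$.

The network $G_L$ is planar, and the bags $\{a,b,s,t\}$ show that its treewidth is at most 3. It contains $4^{L-k}$ copies of $G_k$, whose bridges have $\tau4^{L-1}$ edges in total. The $4^L$ edges outside all bridges are *base edges*. By induction, the base edges of $G_k$ decompose into $2^k$ pole-to-pole paths, and every pole-to-pole path in $G_k$ has at least $2^k$ base edges.

*Proof of Theorem 3.* Take $\tau=\lceil L^{(\alpha-1)/2}\rceil$, so that $\log n=\Theta(L)$. Let $\mathcal R_k$ consist of $2^k$ requests between the middle nodes of each copy of $G_k$. Let $\theta_k$ be the average probability that such a request uses its own bridge.

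1. Suppose $\theta_k\ge1/2$ for some $k$. On input $\mathcal R_k$, the average expected load on the corresponding bridge edges is at least 1, so the cost is at least $\tau4^{L-1}$. Routing on base edges costs $4^L$. The ratio is at least $\tau/4$.

2. Otherwise, present $\mathcal R_1,\dots,\mathcal R_L$ together. A request of $\mathcal R_k$ that avoids its bridge crosses two copies of $G_{k-1}$, and so uses at least $2^k$ base edges. The average expected load on base edges is thus at least $L/2$, and the cost is at least $4^L(L/2)^\alpha$. Routing every request on its bridge costs $2^\alpha L\tau4^{L-1}$. The ratio is $\Omega(L^{\alpha-1}/\tau)$. ∎

*Proof of Theorem 4.* Delete all bridges. In a copy of $G_k$, the column $M_{st}$ has mass at least $2^{k-2}$ on one of the two sub-copies at $s$. Call it $X$, and say it joins $a$ to $s$.

Apply path-additivity to the $2^{k-1}$ edge-disjoint $s$–$t$ paths through $b$. The sum of $M_e(e')$, over edges $e$ of these paths and $e'\in X$, is then at least $4^k/8$. Each pair $(e,e')$ is counted only for the smallest copy containing both edges. Hence $\sum_{e,e'}M_e(e')\ge L4^L/8$.

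With one request for each edge, the cost is at least $4^L(L/8)^\alpha$, whereas direct routing costs $4^L$. ∎

**Proposition 8.** *For every $\rho\ge2$ there are arbitrarily large series-parallel networks on which an oblivious integral guarantee $\rho\cdot\mathrm{OPT}_I+Y$ for unit demands requires $Y\ge m/\rho^{O(1)}$.*

*Proof.* Use the gadget of [20]: one edge in parallel with $\Delta$ paths of length $\tau$. Take $\tau=\lceil4\rho\rceil$ and $\Delta=\lceil(2^\alpha\rho\tau)^{1/(\alpha-1)}\rceil$, and join $k$ gadgets in series.

Suppose a request across a gadget takes the single edge with probability $\theta$. Letting the number of these requests grow gives $\theta^\alpha\le\rho\tau\Delta^{1-\alpha}$, so $\theta\le1/2$. One request per gadget then has expected cost at least $2\rho k$, while $\mathrm{OPT}_I=k$. Thus $Y\ge\rho k$. ∎

## 4. Algorithm Description

The basic routing is defined on a connected graph $H$ with an elimination forest of depth $W$.

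**Definition 9.** A *scale system* consists of length functions $\lambda_0,\dots,\lambda_L$, with metrics $d_i=d_{\lambda_i}$, such that:

1. $\lambda_{i-1}/8\le\lambda_i\le\lambda_{i-1}/2$ for $1\le i\le L$;
2. $\lambda_0>\gamma$ on every edge, and $H$ has $d_L$-diameter at most 1.

It also specifies a unit $a$–$b$ flow $g^i_{ab}$ whenever $1\le i\le L$ and $d_i(a,b)\le\gamma$.

Let $\Pi_0,\dots,\Pi_L$ be independent partitions from Lemma 6. The parts of $\Pi_i$ have $d_i$-diameter at most $\gamma$, and each $d_i$-ball of radius 2 is unsplit with probability at least $1/2$. Let $\Pi_{L+1}$ have one part, and let $\Pi_i(v)$ be the part containing $v$. Using a fixed order on the nodes, define
$$p_i(v)=\min\big(\Pi_i(v)\cap\Pi_{i+1}(v)\big),\qquad p_i^*(v)=\min\Pi_i(v).$$
Since $\Pi_0$ consists of singletons, $p_0(v)=v$.

**Waypoint routing.** For $s\ne t$, let $k\ge1$ be the least index with $d_k(s,t)\le1$.

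1. Draw $\Pi_k$ conditioned on not splitting the $d_k$-ball of radius 2 about $s$.
2. Separately for each $w\in\{s,t\}$, draw each $\Pi_i$ with $i<k$ conditioned on not splitting the $d_i$-ball of radius 2 about $w$.
3. From each $w$, visit $p_0(w),\dots,p_{k-1}(w),p_k^*(w)$ in order. Both ends of the $i$-th *leg* lie in $\Pi_i(w)$, and the leg follows the corresponding flow $g^i$.

The two halves meet, because $p_k^*(s)=p_k^*(t)$.

The full algorithm has two phases.

1. *Precomputation.* For a sequence of edge weightings of $G$, build a host graph $H$ of small depth (Section 7). On each host, average the waypoint routings of a sequence of scale systems (Section 6). Map the results to $G$, average again, and decompose each column into at most $m$ paths.
2. *Path selection.* For each request, independently draw one stored path according to its weight.

## 5. Randomized Path Selection

We first charge the price of a waypoint route to an arbitrary competing path.

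**Lemma 10.** *Let $M$ be the waypoint routing of a scale system. For each $1\le i\le L$ and each node $v$, there is a convex combination $h_{i,v}$ of flows $g^i_{ab}$ with $d_i(v,a)\le\gamma$, such that for all prices $u\ge0$ and all multiflows $F$,*
$$\langle u,M[F]\rangle\le512\sum_ef_e\max_{1\le i\le L,\ v\in e}\lambda_i(e)\langle u,h_{i,v}\rangle .$$

*Proof.* With unconditioned partitions, set
$$h_{i,v}=\tfrac12\,\mathbb E\big[g^i_{p_{i-1}(v),p_i(v)}+g^i_{p_{i-1}(v),p_i^*(v)}\big].$$
By linearity, it suffices to treat a single $s$–$t$ path $P$ of weight 1. Fix $w\in\{s,t\}$ and $1\le i\le k$.

For each $j\le k$, the partition $\Pi_j$ used for $w$ keeps the $d_j$-ball of radius 1 about $w$ together. If $d_i(w,v)\le1/8$, then $v$ lies in these balls for all $j\ge i-1$. The $i$-th leg of $w$ therefore equals the corresponding leg computed for $v$.

This leg depends on at most three independent partitions, each conditioned on an event of probability at least $1/2$. Its expected price is thus at most
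$$16\langle u,h_{i,v}\rangle\qquad\text{for every $v$ with }d_i(w,v)\le1/8.\tag{1}$$

Traverse $P$ from $w$, viewing edges as segments. Since $d_{k-1}(s,t)>1$, for each $0\le i\le k$ there is a point $o_i$ at which the traversed $\lambda_i$-length equals $1/8$. The prefix ending at $o_{i-1}$ has $\lambda_i$-length at most $1/16$. So the stretch from $o_{i-1}$ to $o_i$ has $\lambda_i$-length at least $1/16$.

Let $t_{e,i}$ be the fraction of edge $e$ in this stretch. If $t_{e,i}>0$, the first endpoint $v_e$ of $e$ qualifies in (1). Averaging (1) along the stretch bounds the expected price of the leg by
$$256\sum_{e\in P}t_{e,i}\,\lambda_i(e)\langle u,h_{i,v_e}\rangle.$$
Now sum over $i$, using $\sum_it_{e,i}\le1$, and over both choices of $w$. ∎

The second phase loses only a constant factor and the additive term.

*Proof of Theorem 2, given Theorem 1.* Let $\bar l_e=\mathbb E\,l_e$, which is the splittable load. Each request contributes at most $D$ to $l_e$. Lemma 5(a) gives
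$$\mathbb E\,l_e^\alpha=O(\bar l_e^{\,\alpha}+D^{\alpha-1}\bar l_e)=O(\bar l_e^{\,\alpha}+D^\alpha).$$
Sum over the edges. ∎

## 6. Choosing the Length Functions

In this section $H$ is connected, has at most $N$ nodes, and has an elimination forest of depth $W\le N$. We take $N$ to be larger than a suitable constant.

### 6.1. One Length Function for a Whole Family

Suppose an adversary may choose lengths independently on small cells of edges, and may choose differently for each node pair. We show that a single choice certifies which pairs are close under all choices.

**Lemma 11.** *Partition the edges of $H$ into cells, so that any two endpoints of edges in one cell are within hop distance $\delta$. Let $\mathcal K=\prod_C\mathcal K_C$, where each $\mathcal K_C\subseteq[1,\Lambda]^C$ is nonempty, compact and convex. Let $\tau\ge2\delta\Lambda\ln N$. There is $\ell^*\in\mathcal K$ such that, whenever $d_{\ell^*}(a,b)\le\tau$, some unit $a$–$b$ flow $g$ satisfies $\langle\ell,g\rangle=O(\gamma\tau)$ for all $\ell\in\mathcal K$ simultaneously.*

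*Proof.* Call a function $\phi$ on the nodes *$c$-admissible* if some $\ell\in\mathcal K$ satisfies $|\phi(v)-\phi(w)|\le c\,\ell_{vw}$ on every edge.

*Step 1: maxima.* We claim that the maximum of at most $N^2$ functions, each $c$-admissible, is within $3c\tau$ of a $2c$-admissible function. By negation, the same then holds for the minimum.

Let $\phi_j$ have witness $\ell^j$. Put $\theta=1/(3c\delta\Lambda)$, and define
$$\Phi=\theta^{-1}\ln\sum_je^{\theta\phi_j},\qquad \omega_j=e^{\theta(\phi_j-\Phi)}.$$
Then $\sum_j\omega_j=1$ and $0\le\Phi-\max_j\phi_j\le2\theta^{-1}\ln N\le3c\tau$.

On the nodes of one cell, each $\phi_j$ varies by at most $c\delta\Lambda$, and hence so does $\Phi$. So $\omega_j$ varies there by a factor of at most $e^{2/3}<2$. Fix a node $v_C$ of each cell $C$. For an edge $e=vw$ in $C$, convexity of the log-sum-exp function gives
$$\Phi(v)-\Phi(w)\le\sum_j\omega_j(v)\big(\phi_j(v)-\phi_j(w)\big)\le2c\sum_j\omega_j(v_C)\,\ell^j_e .$$
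The same holds with $v$ and $w$ exchanged. The last sum defines a member of $\mathcal K$, because $\mathcal K$ is a product of convex sets. This proves the claim.

*Step 2: Lipschitz functions.* For each node pair, choose a member of $\mathcal K$ that maximizes their distance to within a factor of 2. Let $\mathcal L$ be the chosen set, and define the metric $d^*=\max_{\ell\in\mathcal L}d_\ell$.

If $\psi$ is 1-Lipschitz for $d^*$, then
$$\psi(v)=\min_a\max_{\ell\in\mathcal L}\big(\psi(a)+d_\ell(a,v)\big).$$
The innermost functions are 1-admissible. Two applications of Step 1 put $\psi$ within $9\tau$ of a 4-admissible function. Hence there is $\ell^\psi\in\mathcal K$ with
$$|\psi(a)-\psi(b)|\le4d_{\ell^\psi}(a,b)+18\tau\qquad\text{for all }a,b.\tag{2}$$

*Step 3: a partition for $d^*$.* For a node $a$, take $\psi=d^*(a,\cdot)$, and let $S_a$ be the $d_{\ell^\psi}$-ball of radius $400\tau$ about $a$. This set is connected, and by (2) its $d^*$-diameter is $O(\tau)$. Since $d_{\ell^\psi}\le2d^*$, it contains the $d^*$-ball of radius $200\tau$ about $a$.

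Lemma 6 gives a random partition that keeps each $S_a$ together with probability at least $1/2$. Its parts have $d^*$-diameter at most some $R=O(\gamma\tau)$.

*Step 4: averaging.* Mark the parts using pairwise independent fair bits, and let $Z$ be the union of the marked parts. Put $\psi=\min\{200\tau,d^*(\cdot,Z)\}$ and $\ell^*=\mathbb E\,\ell^\psi\in\mathcal K$.

Suppose $d^*(a,b)>R$, so that $a$ and $b$ always lie in different parts. With probability at least $1/8$, the set $S_a$ lies in an unmarked part and $b$ lies in a marked one. Then $\psi(a)=200\tau$ and $\psi(b)=0$. By (2) and the concavity of $\ell\mapsto d_\ell(a,b)$,
$$25\tau\le4d_{\ell^*}(a,b)+18\tau,$$
so $d_{\ell^*}(a,b)>\tau$.

Consequently, $d_{\ell^*}(a,b)\le\tau$ implies $\max_{\ell\in\mathcal K}d_\ell(a,b)\le2R$. The minimax theorem supplies the flow $g$. ∎

### 6.2. A Weighted Bound on the Host Graph

**Theorem 12.** *Let $\mu$ be a positive probability vector on $E(H)$. There are a routing matrix $M$ and a probability vector $\nu$ on $E(H)$ such that, for all multiflows $F$ and all $u\ge0$,*
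$$\langle u,M[F]\rangle\le\beta\sum_e\nu_e\big((f_e/\mu_e)^\alpha+u_e^q\big),$$
*where $\beta=O\big(\gamma^2(\log\log N)^2(\log N)^{1/(2q)}\big)$.*

*Proof.* Set
$$L=\lceil\log_2N\rceil,\quad B=\lceil3\log_2L\rceil,\quad\Delta_i=4^{i-B},\quad A=L^{1/(2q)},\quad\frac1r=\frac1q+\frac1{\alpha\log_2L}.$$
Thus $L^6\le4^B\le4L^6$, $1<r<q$, and $L^{1/r-1/q}\le2$. Let $\Gamma$ be a sufficiently large constant times $\gamma^2$, so that $\Gamma=O(L^2)$. Call a level $i\le L$ *high* if $i\ge2B$, and *low* otherwise.

*Step 1: nested cells.* For each $B\le k\le L+B$, apply Lemma 6 with $\varepsilon=L^{-2}$ to the hop balls of radius $3\Gamma\Delta_{k-B}$. The resulting partition has hop diameter $O(L^5)\Delta_{k-B}\le\Delta_k$. Let $\mathcal Q_k$ be the common refinement of the partitions with index at least $k$.

Assign each edge to one of its endpoints. A *$k$-cell* is a nonempty set consisting of all edges assigned to the nodes of one part of $\mathcal Q_k$. The cells are nested.

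An edge is *safe* at a high level $i$ if the hop ball of radius $3\Gamma\Delta_i$ about its assigned endpoint lies in one part of $\mathcal Q_{i+B}$. This fails with probability at most $1/L$. No edge is safe at a low level. By Markov's inequality, we can fix the partitions so that the $\mu$-average number of unsafe levels of an edge is at most $2B+2$.

*Step 2: the maximal function.* For a cell $C$, put
$$\|u\|_C=\Big(\mu(C)^{-1}\sum_{e\in C}\mu_e|u_e|^r\Big)^{1/r}.$$
Let $U_k(e)$ be the maximum of $\|u\|_C$ over the $j$-cells $C\ni e$ with $j\ge k$, and write $U=U_B$. Apply Lemma 5(b) to $u^r$ with $s=q/r=1+\Theta(1/\log L)$. This gives
$$\sum_e\mu_eU(e)^q=O(\log L)\sum_e\mu_eu_e^q.\tag{3}$$

Let $I$ be the set of pairs $(i,C)$ in which $i$ is high and $C$ is an $(i-B)$-cell. The function $U_{i-B}-U_{i+B}$ is constant on $C$; call its value $\xi_{i,C}$. At each edge, these differences lie in $[0,U]$, and by telescoping they sum over $i$ to at most $2BU$. Therefore
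$$\sum_{(i,C)\in I}\mu(C)\,\xi_{i,C}^q\le2B\sum_e\mu_eU(e)^q.\tag{4}$$

*Step 3: a scale system.* The routing may not depend on $u$, so we use a guess for the numbers $\xi_{i,C}$, which Step 6 will average out. Let $\pi$ be a positive probability vector on $I$, and set
$$x_{i,C}=\big(\pi_{i,C}/\mu(C)\big)^{1/q},\qquad\kappa_{i,C}=1/A+Ax_{i,C}.$$
For a high level $i$, define
$$\mathcal K_i=\{1+\sigma:\ 0\le\sigma\le A,\ \ \|\sigma\|_C\le\kappa_{i,C}\text{ for all $(i-B)$-cells }C\}.$$
Lemma 11 applies with $\delta=3\Delta_{i-B}$, $\Lambda=1+A$ and $\tau=\gamma\Delta_i$. Denote its output by $1+\sigma^i$. At low levels put $\sigma^i=0$. For $0\le i\le L$, let
$$\bar\sigma^i=\sum_{j=0}^L2^{-|i-j|}\sigma^j,\qquad\lambda_i=(1+\bar\sigma^i)/\Delta_i.$$

Consecutive vectors $\bar\sigma^i$ differ by a factor of at most 2, which gives condition 1 of Definition 9. Condition 2 holds because $\lambda_0\ge L^6>\gamma$ and $\lambda_L\le(1+3A)4^B/N^2\le1/N$.

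It remains to choose the flows. Suppose $d_i(a,b)\le\gamma$, so that $d_{1+\sigma^i}(a,b)\le\gamma\Delta_i$. At a low level, let $g^i_{ab}$ be a path with the fewest edges.

At a high level, Lemma 11 gives a distribution on paths with expected length at most $\Gamma\Delta_i/2$ under every member of $\mathcal K_i$. Condition it on having at most $\Gamma\Delta_i$ edges, an event of probability at least $1/2$. The resulting flow satisfies
$$\langle\ell,g^i_{ab}\rangle\le\Gamma\Delta_i\qquad\text{for all }\ell\in\mathcal K_i.\tag{5}$$
Let $M^\pi$ be the waypoint routing of this scale system.

*Step 4: the price of a leg.* Extend $u$ to a vector $\tilde u$ on $E(H)\cup I$ by setting $\tilde u_{i,C}=\xi_{i,C}/x_{i,C}$. Fix an edge $e$, an endpoint $v$, and a level $i\ge1$. Put $h=h_{i,v}/(\Gamma\Delta_i)$. At every level, $\|h\|_1\le1$.

Suppose $e$ is safe at level $i$. The support of $h$ lies within hop distance $(\gamma+\Gamma)\Delta_i$ of $v$, and hence inside the $(i+B)$-cell of $e$. By (5), $h$ has norm at most 1 in the dual of the norm
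$$\sigma\mapsto\max\Big\{\|\sigma\|_\infty/A,\ \max_C\|\sigma\|_C/\kappa_{i,C}\Big\}.$$
The dual of a maximum of two norms is the infimal convolution of their duals. Thus $h=h'+h''$, where
$$\sum_C\kappa_{i,C}\|h'\|_C^*+A\|h''\|_1\le1\tag{6}$$
and $\|\cdot\|_C^*$ is dual to $\|\cdot\|_C$. We may assume that both summands vanish outside the support of $h$.

Every $(i-B)$-cell $C$ that meets this support satisfies
$$\|u\|_C\le U_{i+B}(e)+\xi_{i,C}\le U(e)+x_{i,C}\tilde u_{i,C}.$$
It follows that
$$\langle u,h\rangle\le U(e)\sum_C\|h'\|_C^*+\Big(\sum_Cx_{i,C}\|h'\|_C^*\,\tilde u_{i,C}+\langle u,|h''|\rangle\Big).$$
By (6), the coefficient of $U(e)$ is at most $A$. Also by (6), the coefficients of $\tilde u$ in the parentheses sum to at most $1/A$.

Now let $e$ be safe or unsafe. Since $\lambda_i(e)\langle u,h_{i,v}\rangle=\Gamma(1+\bar\sigma^i_e)\langle u,h\rangle$, we obtain
$$\lambda_i(e)\langle u,h_{i,v}\rangle\le\Gamma\big(AU(e)+b_{i,e}\langle\omega_{i,v,e},\tilde u\rangle\big),$$
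where
$$b_{i,e}=\bar\sigma_e^i+1/A+\mathbf 1[e\text{ is unsafe at }i],$$
and $\omega_{i,v,e}$ is a probability vector independent of $u$. For the term $\bar\sigma_e^i$ and for unsafe levels, we used only $\|h\|_1\le1$.

*Step 5: summing over levels.* Put $b_e=(2\sum_{i=1}^Lb_{i,e}^q)^{1/q}$. Bound the maximum of $b_{i,e}\langle\omega_{i,v,e},\tilde u\rangle$ over $i$ and $v$ by the $q$-norm of these numbers, and apply Jensen's inequality. Lemma 10 then gives probability vectors $\omega_e$, independent of $u$ and $F$, with
$$\langle u,M^\pi[F]\rangle\le512\,\Gamma\sum_ef_e\Big(AU(e)+b_e\langle\omega_e,\tilde u^q\rangle^{1/q}\Big).\tag{7}$$

We claim that $\sum_e\mu_eb_e=O(A)$. Up to a factor of 2, the three terms of $b_{i,e}$ contribute as follows. The term $1/A$ contributes $L^{1/q}/A=A$. Unsafe levels contribute at most $(2B+2)^{1/q}=O(A)$. For the remaining term, $r<q$ and $\sum_j2^{-|j|}=3$ give
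$$\sum_e\mu_e\Big(\sum_i(\bar\sigma_e^i)^q\Big)^{1/q}\le3\Big(\sum_{i,e}\mu_e(\sigma_e^i)^r\Big)^{1/r}\le3\Big(\sum_{(i,C)\in I}\mu(C)\kappa_{i,C}^r\Big)^{1/r}.$$
We have $\sum_I\mu(C)\le L$ and $\sum_I\mu(C)x_{i,C}^q=1$. By the inequalities of Hölder and Minkowski, the last expression is at most $3L^{1/r-1/q}(L^{1/q}/A+A)\le12A$. This proves the claim.

In (7), write $f_e=\mu_e(f_e/\mu_e)$ and use $yz\le y^\alpha+z^q$. The sum there is at most
$$\sum_e\mu_e\Big((A+b_e)(f_e/\mu_e)^\alpha+AU(e)^q+b_e\langle\omega_e,\tilde u^q\rangle\Big).$$
By the claim, there are probability vectors $\nu^\pi$ on $E(H)$ and $\zeta^\pi$ on $I$, independent of $u$ and $F$, such that
$$\begin{aligned}\langle u,M^\pi[F]\rangle\le O(\Gamma A)\Big[&\sum_e\nu^\pi_e\big((f_e/\mu_e)^\alpha+u_e^q\big)+\sum_e\mu_eU(e)^q\\&+\sum_{(i,C)\in I}\frac{\zeta^\pi_{i,C}}{\pi_{i,C}}\,\mu(C)\,\xi_{i,C}^q\Big].\end{aligned}\tag{8}$$

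*Step 6: removing the guess.* Apply Lemma 7 to the oracle $\pi\mapsto\zeta^\pi$. Let $M$ and $\bar\nu$ be the averages of the resulting $M^\pi$ and $\nu^\pi$.

The cells, $U$ and $\xi$ do not depend on $\pi$. Averaging (8) therefore replaces each ratio $\zeta^\pi_{i,C}/\pi_{i,C}$ by a number at most 5. By (3) and (4), the last two sums are then $O(\log^2L)\sum_e\mu_eu_e^q$. The theorem follows with $\nu=(\bar\nu+\mu)/2$ and $\beta=O(\Gamma A\log^2L)$. ∎

## 7. Extension to Minor-Free Networks

### 7.1. Transfer from the Host Graph

We use the following case of Theorem 1.1 of [8].

**Lemma 13** ([8])**.** *Fix $K$. Let $G$ be an $n$-node $K$-minor-free graph with positive edge lengths of polynomially bounded ratio. A randomized polynomial-time algorithm produces an edge-weighted graph $H_0$ with $V(G)\subseteq V(H_0)$ and treewidth $(\log n)^{O(1)}$. For all $a,b\in V(G)$, always $d_{H_0}(a,b)\ge d_G(a,b)$, and $\mathbb E\,d_{H_0}(a,b)\le2d_G(a,b)$.*

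*Proof of Theorem 1.* Put $\eta=1/(2m)$, and let $\pi\ge\eta$ be a probability vector on $E$. Give each edge the length $\ell_e=\pi_e^{1/q}\in[\eta,1]$ and the weight $c_e=\pi_e^{1/\alpha}$. Then $\sum_ec_e\ell_e=1$.

In the minor-free case, sample from Lemma 13 until
$$\sum_{ab\in E}c_{ab}\,d_{H_0}(a,b)\le4.$$
In the treewidth case, take $H_0=G$. Compute an elimination forest of $H_0$ as in Section 2.

*The host.* For a node $h$ of $H_0$, let $\bar h$ be a node of $V$ nearest to it in $H_0$. For each $e=ab\in E$, let $h=h_e$ be the top node of a shortest $a$–$b$ path in $H_0$. Since $d_\ell(a,\bar h)\le2d_{H_0}(a,h)$, and likewise for $b$,
$$d_\ell(a,\bar h)+d_\ell(b,\bar h)\le2d_{H_0}(a,b).$$

Build $H$ on $V$ and the nodes $h_e$ as follows. For each endpoint $a\ne h_e$ of an edge $e$, join $a$ to $h_e$ by a *cable*, unless one is already present. This is a new path with $\max\{1,\lceil d_\ell(a,\bar h_e)/\eta\rceil\}$ edges. It represents a shortest $a$–$\bar h_e$ path of $G$.

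Each $e=ab$ now corresponds to an $a$–$b$ path $P_e$ in $H$, made of at most two cables, with
$$\eta|P_e|\le2d_{H_0}(a,b)+2\eta\le4d_{H_0}(a,b).$$
The graph $H$ is connected and has $n^{O(1)}$ nodes. Cables join ancestors to descendants, so recursively bisecting them adds only $O(\log n)$ to the depth of the forest. Hence $\gamma=O(\log\log n)$ in the minor-free case, and $\gamma=O(\log\mathrm{tw}+\log\log n)$ in the treewidth case.

Let $Z=\sum_ec_e|P_e|\le16/\eta$. For $e'\in E(H)$, put
$$\mu_{e'}=Z^{-1}\sum_{e:\,e'\in P_e}c_e.$$
This is a positive probability vector, so Theorem 12 gives a matrix $M^H$ and a vector $\nu$. Decompose the columns of $M^H$ into simple paths. A simple path between nodes of $V$ consists of whole cables. Replacing each cable by the path it represents gives a routing matrix $M^\pi$ on $G$.

*The transfer.* Let $F$ be a multiflow in $G$, and let $y\ge0$ be prices on $E$. Form $F'$ by replacing each edge $e$ with $P_e$ and dividing all weights by $Z$. On a cable with $k$ edges that represents a path $Q$, give each edge the price $u_{e'}=\sum_{e\in Q}y_e/(k\eta)$. Then
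$$\langle y,M^\pi[F]\rangle\le\eta Z\,\langle u,M^H[F']\rangle\le16\beta\sum_{e'}\nu_{e'}\big((f'_{e'}/\mu_{e'})^\alpha+u_{e'}^q\big).$$

Each $f'_{e'}/\mu_{e'}$ is a convex combination of the numbers $f_e/c_e$. Each $u_{e'}$ is a nonnegative combination of the numbers $y_e/\ell_e$, with total coefficient $\ell(Q)/(k\eta)\le1$. None of these coefficients depends on $F$ or $y$.

Since $c_e^\alpha=\ell_e^q=\pi_e$, Jensen's inequality gives a probability vector $\tilde\nu^\pi$ on $E$ such that
$$\langle y,M^\pi[F]\rangle\le32\beta\sum_e\frac{\tilde\nu^\pi_e}{\pi_e}\big(f_e^\alpha+y_e^q\big)\qquad\text{for all }F\text{ and }y\ge 0.$$
Apply Lemma 7 to $\pi\mapsto\tilde\nu^\pi$, and let $M$ be the average of the matrices obtained. Then
$$\langle y,M[F]\rangle\le160\beta\big(\|f\|_\alpha^\alpha+\|y\|_q^q\big).$$
Normalize $\|f\|_\alpha=1$ and maximize over $\|y\|_q=1$. This gives $\|M[F]\|_\alpha\le320\beta\|f\|_\alpha$. Since $\alpha/(2q)=(\alpha-1)/2$, the ratio $(320\beta)^\alpha$ has the stated form in both cases. The running time is verified next. ∎

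### 7.2. Running Time

Both uses of Lemma 7 make polynomially many queries. Lemma 6 gives explicit distributions of polynomial support, and the pairwise independent bits in Lemma 11 have a polynomial sample space. Each leg depends on at most three partitions. All expectations in the construction can therefore be computed by enumeration.

The embedding and the nested cells satisfy their required inequalities with probability at least $1/2$. Both inequalities can be checked, so we resample until they hold.

Three tasks remain: choosing $\mathcal L$, finding the flows in Lemma 11, and finding the decomposition (6). Each is an explicit convex program of polynomial size, and a solution within a factor of 2 changes only the constants. The same is true of evaluating powers and exponentials to polynomial precision.

## 8. Conclusion

For fixed $\alpha>1$, the worst-case cost of obliviousness on planar networks is $(\log n)^{(\alpha-1)/2+o(1)}$. This holds for splittable traffic, and for integral traffic up to the additive term $O(mD^\alpha)$. The upper bound extends to every family excluding a fixed minor. Path-additive routing stays at $\Theta(\log^\alpha n)$ on planar networks, so the improvement depends on letting each route adapt to its pair of endpoints.

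Two questions remain. We have not determined whether the $\log\log n$ factors are necessary. Also, our matrix depends on $\alpha$, and we have not studied the version with an unknown exponent that [20] calls function-oblivious.
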